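# When the optimality equation alone determines the value of a risk-sensitive continuous-time Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon risk-sensitive continuous-time Markov decision processes with Borel spaces, time-homogeneous unbounded rates, and running, jump and terminal costs, under compactness and continuity in the action. Known uniqueness theorems for the optimality equation restrict the growth of the solution. We show that this restriction can be removed when the model has no *escape function*. For countably many states, this means that the reciprocals of the cost-adjusted holding rates have an infinite sum along every infinite chain of possible transitions. Under this condition, every nonnegative solution is the value function. The risk-seeking case needs no further hypothesis. The risk-averse case needs the worst-case expected exponential cost to be finite. Conversely, if the transition rates admit an escape function, then suitable jump costs produce a continuum of bounded solutions. For linearly growing rates, bounded upward jumps and finite worst-case cost, we also obtain an explicit geometric error bound for state truncation. Examples show that neither time homogeneity nor the finiteness hypothesis can be omitted in general.

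**Keywords** Continuous-time Markov decision process · Risk-sensitive criterion · Unbounded rates · Optimality equation · Widder's theorem

## 1 Introduction

A finite-horizon continuous-time Markov decision process (CTMDP) with exponential utility is usually solved in two steps. One finds a solution of the optimality equation (OE), and then one proves that this solution is the value function. With infinitely many states, the second step has required information that the equation does not supply.

Ghosh and Saha (2014) work with bounded data, and Wei (2016) allows unbounded transition rates. Guo and Zhang (2019), which is our starting point, treats Borel spaces, history-dependent policies and unbounded costs of either sign. It proves uniqueness in a weighted space built from two Lyapunov functions. Related results under drift conditions are in Guo et al. (2019) and Huang et al. (2020b). For nonnegative costs, Zhang (2017) and Guo and Zhang (2020) avoid weights by describing the value as a minimal solution. To use these results on a given solution, one must either control its growth or compare it with all the other solutions.

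This paper asks when the equation is enough by itself. For the risk-neutral equation, uniqueness without a side condition fails even for a Poisson process, by the construction of Tychonoff (1935). The risk-sensitive equation has one advantage: its unknown is the exponential of a certainty equivalent, and so is automatically positive. For the heat equation, Widder (1944) showed that positivity can replace a growth condition.

Widder's theorem has been extended to local operators by Aronson (1968), Korányi and Taylor (1985) and Ishige and Murata (2001), among others. Barrios et al. (2014) and Gonzálvez et al. (2025) extend it to classes of symmetric Lévy operators. These linear results use Harnack inequalities or heat kernel estimates, which a general CTMDP does not have. On graphs, the uniqueness theorems of Huang et al. (2020a) and Biagi et al. (2025) impose growth conditions. We know of no earlier theorem of Widder's type for controlled jump processes on a general state space.

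Our results assume time-homogeneous data, compact action sets and continuity in the action. They rest on the notion of an *escape function* (Definition 3.1), which describes a route along which the mean holding times, adjusted for cost, are summable. The route must be possible, but it may be arbitrarily unlikely.

First, if there is no escape function, then every nonnegative solution of the OE is the value function, and every Borel selector attaining the extremum is optimal among history-dependent policies (Theorem 4.1). The risk-seeking case needs nothing more. In the risk-averse case we assume that the supremum of the expected exponential cost over all policies is finite.

Second, the condition is exact as a property of the transition rates (Theorem 4.2). If the rates admit an escape function, then for suitable jump costs the OE has a continuum of bounded solutions.

Third, we consider linearly growing rates with bounded upward jumps, as in many population and queueing models. If the actions have comparable jump kernels and costs, the finiteness hypothesis can be removed (Theorem 4.3). Whenever that hypothesis holds, state truncation converges at an explicit geometric rate on shorter horizons (Theorem 4.4).

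Finally, we show by examples what fails outside these hypotheses. In particular, an instance of the cash-flow model of Guo and Zhang (2019) has infinitely many positive solutions. Thus their weighted space cannot simply be dropped. Their hypotheses and ours do not imply each other.

All the uniqueness and error estimates come from one comparison of solutions at two different times (Lemma 3.3). It needs no irreducibility, symmetry or topology on the states.

Section 2 formulates the problem, and Section 3 develops the comparison. Section 4 contains the main results, and Section 5 the examples.

## 2 The optimal control problem

Let $S$ and $A$ be Borel spaces. Let $K\subset S\times A$ be a Borel set with nonempty sections $A(x)$. The jump rates are given by a finite Borel kernel $\tilde q(dy|x,a)$ with $\tilde q(\{x\}|x,a)=0$, and $q(x,a):=\tilde q(S|x,a)$ is the holding rate. There are three real Borel costs: a running cost $c(x,a)$, a jump cost $k(x,a,y)$ and a terminal cost $g(x)$. We fix a horizon $T>0$ and a risk parameter $\delta\ne0$, and put

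$$
P(dy|x,a):=e^{\delta k(x,a,y)}\tilde q(dy|x,a),\qquad \lambda(x,a):=q(x,a)-\delta c(x,a).
$$

The following assumption is in force throughout.

**Assumption 2.1** Each $A(x)$ is compact. For every $x\in S$ and Borel $E\subset S$, the functions $c(x,\cdot)$, $\tilde q(E|x,\cdot)$ and $P(E|x,\cdot)$ are finite and continuous on $A(x)$.

A *policy* is a predictable stochastic kernel $\pi(da|\omega,s)$ concentrated on $A(x_{s-})$. Together with an initial state $X_0=x$, it determines a marked point process $(T_n,A_n,X_n)_{n\geq1}$ with compensator

$$
\pi(da|\omega,s)\,\tilde q(dy|x_{s-},a)\,ds;
$$

see Jacod (1975). Here $T_0=0$, $x_s=X_n$ on $[T_n,T_{n+1})$, and $T_\infty=\lim T_n$. The mark $A_n$ is the action responsible for the $n$th jump. For $t<T_\infty$, set

$$
M_t:=\exp\Big\{\delta\int_0^t\!\!\int_A c(x_s,a)\pi(da|\omega,s)\,ds+\delta\sum_{n\geq 1:\,T_n\le t}k(X_{n-1},A_n,X_n)\Big\}.
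$$

Define

$$
J(\pi,t,x):=\mathbb E_x^\pi\big[M_te^{\delta g(x_t)};\,T_\infty>t\big],\qquad J^-:=\inf_\pi J(\pi,\cdot,\cdot),\qquad J^+:=\sup_\pi J(\pi,\cdot,\cdot).
$$

The controller minimizes $\delta^{-1}\ln J$. Hence the value function is $J^-$ when $\delta>0$ (risk aversion) and $J^+$ when $\delta<0$ (risk seeking). The criterion of Guo and Zhang (2019) corresponds to $k=g=0$ and $\delta>0$. We call a function on $[0,T]\times S$ *finite* if it is finite at every point.

The variable $t$ always denotes the time remaining. A *deterministic Markov policy* is a Borel map $f$ with $f(t,x)\in A(x)$. For horizon $t$, it uses the action $f(t-s,x_{s-})$ at time $s$.

For Borel $v:S\to[0,\infty)$, let

$$
L_av(x):=\int_Sv(y)P(dy|x,a)-\lambda(x,a)v(x),
$$

$$
H^-v(x):=\inf_{a\in A(x)}L_av(x),\qquad H^+v(x):=\sup_{a\in A(x)}L_av(x).
$$

These quantities may equal $+\infty$. On functions of $(t,x)$ the operators act in $x$, and $L_f$ means $L_{f(t,x)}$.

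Let $\mathcal U$ be the set of Borel functions $\varphi:[0,T]\times S\to[0,\infty)$ that are absolutely continuous in $t$ for each $x$. No growth condition is imposed. The OE is

$$
\varphi'(t,x)=H^\pm\varphi(t,x),\qquad \varphi(0,x)=e^{\delta g(x)},\tag{2.1}
$$

with the sign $-$ if $\delta>0$ and the sign $+$ if $\delta<0$. We use both equations as auxiliary objects for either sign of $\delta$.

A *solution* is an element of $\mathcal U$ that satisfies (2.1) for each $x$ and almost every $t$. An $H$-*supersolution* is an element of $\mathcal U$ with $\varphi'\geq H\varphi$ in the same sense. Subsolutions are defined by the opposite inequality.

**Remark 2.1** Put $\Lambda(x):=\max_a|\lambda(x,a)|$. A solution satisfies $\varphi'\ge-\Lambda\varphi$, so it is strictly positive. The substitution $\varphi=e^{\delta w}$ therefore identifies the solutions of the OE with all real Borel solutions, absolutely continuous in $t$, of

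$$
w'(t,x)=\inf_{a\in A(x)}\Big\{c(x,a)+\frac1\delta\int_S\big(e^{\delta[k(x,a,y)+w(t,y)-w(t,x)]}-1\big)\tilde q(dy|x,a)\Big\},\qquad w(0,\cdot)=g.
$$

In this form, our uniqueness statements involve neither a sign condition nor a growth condition.

## 3 Preliminaries

We use two standard selection results.

- There are Borel selectors $f_1,f_2,\ldots$ such that $\{f_i(x)\}$ is dense in $A(x)$ for every $x$ (Kechris 1995, Theorems 12.13 and 28.8).
- A Borel function on $[0,T]\times K$ that is lower semicontinuous in $a$ has a Borel minimizer (Brown and Purves 1973, Corollary 1).

By Assumption 2.1 and monotone convergence, $L_a\varphi(t,x)$ is lower semicontinuous in $a$. Thus $H^-\varphi$ is attained by a Borel selector, $H^+\varphi=\sup_iL_{f_i}\varphi$, and both functions are Borel.

For finite nonnegative Borel $u$, define

$$
B^\pm u(t,x):=e^{-\Lambda(x)t+\delta g(x)}+\int_0^te^{-\Lambda(x)(t-s)}(H^\pm u+\Lambda u)(s,x)\,ds.\tag{3.1}
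$$

The finite fixed points of $B^\pm$ are exactly the solutions of (2.1). Both operators preserve order and commute with increasing limits. For $B^-$, the last property holds because minimization over a compact set commutes with increasing limits of lower semicontinuous functions.

The next two lemmas are routine versions of the minimal-solution approach; compare Zhang (2017) and Guo and Zhang (2020). We include proofs because our costs are signed and include jump costs.

**Lemma 3.1** *Let $\varphi\in\mathcal U$. Suppose that $\varphi'\geq H^+\varphi$ and $\pi$ is arbitrary, or that $\pi=f$ is deterministic Markov and $\varphi'\ge L_f\varphi$. Then, for every $n$,*

$$
\varphi(t,x)\ \ge\ \mathbb E_x^\pi[M_t\varphi(0,x_t);T_n>t]+\mathbb E_x^\pi[M_{T_n}\varphi(t-T_n,X_n);T_n\le t].\tag{3.2}
$$

*The reverse inequality holds if $\varphi'\le H^-\varphi$, or if $\pi=f$ and $\varphi'\le L_f\varphi$.*

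*Proof* Before the first jump, the policy is a deterministic kernel $\pi_s(da)$. Put $\ell(s):=\int_0^s\int_A\lambda(x,a)\pi_u(da)\,du$. For $n=1$, the right side of (3.2) equals

$$
e^{-\ell(t)}\varphi(0,x)+\int_0^te^{-\ell(s)}\int_A\int_S\varphi(t-s,y)P(dy|x,a)\pi_s(da)\,ds.\tag{3.3}
$$

Integrating the derivative of $s\mapsto e^{-\ell(s)}\varphi(t-s,x)$ gives the case $n=1$. Conditioning at successive jumps gives the general case, since all the terms are nonnegative. □

Call a Borel set $D\subset S$ *regular* if $\Lambda$, $|g|$ and $\max_aP(S|\cdot,a)$ are bounded on $D$. Define $J_D(\pi,t,x)$ by inserting the indicator of $\{x_s\in D\text{ for all }s\le t\}$ into the definition of $J$. Let $J_D^-$ and $J_D^+$ be its infimum and supremum over policies.

**Lemma 3.2** *For either choice of sign, the following hold.*

(a) *Every $H^\pm$-supersolution $\varphi$ with $\varphi(0,\cdot)\ge e^{\delta g}$ satisfies $\varphi\ge J^\pm$. For the sign $-$, also $\varphi\ge J(f,\cdot,\cdot)$ for every Borel $f$ attaining $H^-\varphi$.*

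(b) *If $D$ is regular, then $J_D^\pm$ belongs to $\mathcal U$ and satisfies (2.1) on $D$.*

(c) *If $J^\pm$ is finite, then it solves (2.1).*

(d) *If $f$ is deterministic Markov and $v=J(f,\cdot,\cdot)$ is finite, then $v\in\mathcal U$ and $v'=L_fv$. The same equation holds on $D$ for $J_D(f,\cdot,\cdot)$.*

*Proof* (a) Drop the last term in (3.2) and let $n\to\infty$.

(b) Consider $u\mapsto I_DB^\pm u$ on the bounded nonnegative Borel functions that vanish off $D$. For some constant $C$, its $n$th iterate has Lipschitz constant at most $(CT)^n/n!$. It therefore has a fixed point $u_D$, which is positive on $D$ and satisfies (2.1) there.

The proof of Lemma 3.1 applies to $u_D$ when $M$ is set to zero upon leaving $D$. Iterating (3.3) bounds the last term of (3.2) by a constant times $(CT)^n/n!$, which tends to zero.

For the sign $-$, this gives $u_D\le J_D(\pi,\cdot,\cdot)$ for all $\pi$, with equality for a minimizing selector. For the sign $+$, it gives $u_D\ge J_D^+$. Given $\varepsilon>0$, choose a Borel $f$ with $L_fu_D\ge H^+u_D-\varepsilon u_D$ on $D$. The reverse inequality in Lemma 3.1 gives $e^{-\varepsilon t}u_D\le J_D(f,\cdot,\cdot)$. Hence $u_D=J_D^\pm$ in both cases.

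(c) Choose regular sets $D_j\uparrow S$. The functions $J_{D_j}^\pm$ increase to a limit $u\le J^\pm$, which is a finite fixed point of $B^\pm$. Part (a) gives $u\ge J^\pm$.

(d) Condition on the first jump, as in (3.3). The result is the variation-of-constants formula for the stated equation. □

We now introduce the main condition. Define the cost-adjusted holding rate by

$$
r(x,a):=\max\{q(x,a),\lambda(x,a)\},\qquad r^*(x):=\max_{a\in A(x)}r(x,a).
$$

Thus $r=q$ whenever $\delta c\ge0$.

**Definition 3.1** An *escape function* is a Borel map $\theta:S\to[0,\infty]$, finite at one or more points, with the following property. Whenever $\theta(x)<\infty$, there is an $a\in A(x)$ such that

$$
\tilde q\Big(\Big\{y:\theta(y)<\theta(x)-\frac1{1+r(x,a)}\Big\}\,\Big|\,x,a\Big)>0.\tag{3.4}
$$

An *escape function for the transition rates* is defined in the same way, with $q$ in place of $r$.

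**Assumption 3.1** There is no escape function.

**Proposition 3.1** *Each of the following conditions implies Assumption 3.1.*

(a) *There are Borel sets $\Gamma(x,a)$ of full $\tilde q(\cdot|x,a)$-measure such that*

$$
\sum_{n\ge0}\frac1{1+r(x_n,a_n)}=\infty\tag{3.5}
$$

*for every infinite sequence with $a_n\in A(x_n)$ and $x_{n+1}\in\Gamma(x_n,a_n)$.*

(b) *There are a Borel function $V\ge1$ and a constant $C$ such that $r^*$ is bounded on every sublevel set of $V$ and, for all $(x,a)\in K$,*

$$
(1+r(x,a))(V(y)-V(x))\le CV(x)\qquad\text{for }\tilde q(\cdot|x,a)\text{-almost every }y.
$$

*If $S$ is countable, then Assumption 3.1 is equivalent to (a) with $\Gamma(x,a)=\{y:\tilde q(\{y\}|x,a)>0\}$.*

*Proof* Suppose that $\theta$ is an escape function and $\theta(x_0)<\infty$. Repeated use of (3.4) gives a sequence as in (a) whose sum is at most $\theta(x_0)$. Thus (a) excludes escape functions.

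Under (b), let $\Gamma(x,a)$ be the set where the displayed inequality holds. If the sum in (3.5) were finite, then $V(x_n)$ would be bounded. So would $r(x_n,a_n)$, which is a contradiction.

Finally, let $S$ be countable and suppose that (a) fails. Let $\sigma(x)$ be the infimum of the sums over infinite sequences starting at $x$. If $\sigma(x)<\infty$, choose a sequence whose sum is less than $\sigma(x)+1/(2+2r^*(x))$. Then $\sigma(x_1)<\sigma(x)-1/(2+2r(x,a_0))$. Hence $2\sigma$ is an escape function. □

**Remark 3.1** Condition (b) holds with $V=1$ if $r$ is bounded, whatever the jump distributions are. It also holds if there are $C\geq1$ and a Borel $V\geq1$ such that, for all $(x,a)\in K$,

$$
r(x,a)\le CV(x),\qquad V(y)\le V(x)+C\quad\text{for }\tilde q(\cdot|x,a)\text{-almost every }y.\tag{3.6}
$$

For example, take $S=\mathbb Z_+^d$ and $\delta c\ge0$. Then (3.6) covers all models with holding rates $O(1+|x|)$ in which one jump adds a bounded number of individuals. Downward jumps and the growth of $\delta c$ are unrestricted.

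We turn to the comparison at two times. Let $z,U\in\mathcal U$ with $z\le U$, and fix $\beta>0$. Put

$$
m_\tau(t):=(\tau-t)e^{\beta t}.
$$

Call $(x,\tau)$ a *violation* if there are $0\le s\le t\le T$ with $t<\tau$ and

$$
\frac{z(s,x)}{m_\tau(s)}>\frac{U(t,x)}{m_\tau(t)}.\tag{3.7}
$$

A violation has $\tau>0$. For fixed $x$, the set of such $\tau$ is open. It is also closed under increasing $\tau$, because $(\tau-t)/(\tau-s)$ is nondecreasing in $\tau$.

The next lemma shows that a violation passes to a successor state, at the cost of reducing $\tau$.

**Lemma 3.3** *Let $H$ be $H^-$ or $H^+$, and let $U$ be an $H$-supersolution. Suppose that, at the state $x$,*

$$
z(0,x)=0,\qquad z'(t,x)\le Hz(t,x)\quad\text{for almost every }t\text{ with }z(t,x)>0.\tag{3.8}
$$

*If $(x,\tau)$ is a violation, then there is an $a\in A(x)$ such that*

$$
\tilde q\Big(\Big\{y:\Big(y,\tau-\frac1{\beta+r(x,a)}\Big)\text{ is a violation}\Big\}\,\Big|\,x,a\Big)>0.
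$$

*Proof* Let $s_0\le t_0$ satisfy (3.7). On $[0,t_0]$, the functions $Z:=z(\cdot,x)/m_\tau$ and $Y:=U(\cdot,x)/m_\tau$ are absolutely continuous. Choose $\ell$ with $Y(t_0)<\ell<Z(s_0)$. Then $Z(0)=0<\ell$ and $Y(s_0)\ge Z(s_0)>\ell$.

Between its last visit to $\ell$ before $s_0$ and the time $s_0$, the function $Z$ exceeds $\ell$ and has a positive net increment. Between its last visit to $\ell$ before $t_0$ and the time $t_0$, the function $Y$ is below $\ell$ and has a negative net increment. We can therefore choose $s<s_0<t<t_0$ such that

$$
Z(s)>\ell,\quad Z'(s)>0,\qquad Y(t)<\ell,\quad Y'(t)<0,
$$

and such that the differential inequalities for $z$ and $U$ hold at $s$ and $t$, respectively. It follows that

$$
Hz(s,x)>Z(s)m_\tau'(s),\qquad HU(t,x)<Y(t)m_\tau'(t).
$$

Both inequalities hold with $H$ replaced by $L_a$ for a single action $a$. If $H=H^-$, choose $a$ for the second inequality; the first holds for every action. If $H=H^+$, choose $a$ for the first; the second holds for every action.

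Write $\lambda=\lambda(x,a)$ and $\hat m:=m_\tau'+\lambda m_\tau$. We obtain

$$
\int_Sz(s,y)P(dy|x,a)>Z(s)\hat m(s),\qquad 0\le\int_SU(t,y)P(dy|x,a)<Y(t)\hat m(t).
$$

The second inequality forces

$$
\hat m(t)=\big((\beta+\lambda)(\tau-t)-1\big)e^{\beta t}>0.
$$

Hence $\beta+\lambda>0$ and $t<\tau':=\tau-1/(\beta+\lambda)$. Moreover, $\hat m=(\beta+\lambda)m_{\tau'}$, which is positive on $[0,t]$. Consequently,

$$
\int_S\frac{z(s,y)}{m_{\tau'}(s)}P(dy|x,a)>(\beta+\lambda)\ell>\int_S\frac{U(t,y)}{m_{\tau'}(t)}P(dy|x,a).
$$

Thus $(y,\tau')$ is a violation for a set of $y$ of positive $P(\cdot|x,a)$-measure. The measures $P(\cdot|x,a)$ and $\tilde q(\cdot|x,a)$ have the same null sets. Finally, $\lambda\le r(x,a)$ gives $\tau'\le\tau-1/(\beta+r(x,a))$, which proves the lemma. □

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and let $H$ be $H^-$ or $H^+$. Let $z\in\mathcal U$ satisfy (3.8) at every state. If $z\le U$ for some $H$-supersolution $U$, then $z=0$.*

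*Proof* Otherwise, by continuity, $z(s,x_0)>0$ for some $x_0$ and some $s<T$. For a sufficiently large $\beta\ge1$, the pair $(x_0,2T)$ is a violation: take $t=T$ in (3.7). Fix this $\beta$ and set

$$
\sigma(x):=\inf\{\tau:(x,\tau)\text{ is a violation}\}\in[0,\infty].
$$

Then $(x,\tau)$ is a violation exactly when $\sigma(x)<\tau$. Inequality (3.7) can be tested at rational times, so $\sigma$ is Borel. Also $\sigma(x_0)<\infty$.

If $\sigma(x)<\infty$, apply Lemma 3.3 with $\tau=\sigma(x)+1/(2\beta+2r^*(x))$. For some action $a$, on a set of $y$ of positive $\tilde q(\cdot|x,a)$-measure,

$$
\sigma(y)<\sigma(x)-\frac1{2(\beta+r(x,a))}\le\sigma(x)-\frac1{2\beta(1+r(x,a))}.
$$

Thus $2\beta\sigma$ is an escape function, contrary to Assumption 3.1. □

The size of $U$ plays no role. In particular, a solution can serve as its own majorant.

**Remark 3.2** Two classical ideas lie behind this argument. For a single action and bounded $\lambda$, a nonnegative solution multiplied by a suitable exponential is absolutely monotone in time. Uniqueness in that case can be deduced from the analyticity theorem of Bernstein (1929). The comparison of a positive solution with its time shifts was used by Korányi and Taylor (1985). Lemma 3.3 takes only one time derivative at each state, which allows it to handle both optimization and unbounded rates.

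## 4 The uniqueness of solutions and optimal Markov policies

We first prove uniqueness and its converse. We then specialize to linearly growing rates.

**Theorem 4.1** *Under Assumptions 2.1 and 3.1, the following hold.*

(a) *Let $\delta<0$. The OE has a solution if and only if the value function $J^+$ is finite, and then $J^+$ is its only solution. In that case, any Borel $f$ attaining the supremum in the OE is optimal. Whether or not the supremum is attained, for every $\varepsilon>0$ there is a deterministic Markov policy $f$ with $J(f,t,x)\ge e^{-\varepsilon t}J^+(t,x)$ for all $(t,x)$.*

(b) *Let $\delta>0$, and suppose that $J^+$ is finite. Then the value function $J^-$ is the only solution of the OE. A Borel $f$ attaining the infimum exists, and every such $f$ is optimal.*

(c) *The process is non-explosive under every policy.*

*Proof* (a) The existence statement follows from Lemma 3.2(a,c). If $\varphi$ is a solution, then $z:=\varphi-J^+$ satisfies $0\le z\le\varphi$ and $z(0,\cdot)=0$. Subadditivity of $H^+$ gives $z'\le H^+z$. Theorem 3.1, with $U=\varphi$, yields $z=0$.

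Now let $\varepsilon\ge0$, and let $f$ be Borel with

$$
L_f\varphi\ge H^+\varphi-\varepsilon\varphi
$$

for each $x$ and almost every $t$. For $\varepsilon>0$, such an $f$ exists: since $\varphi>0$, we can use the first suitable $f_i$ wherever $H^+\varphi$ is finite.

By Lemma 3.2(d), $v:=J(f,\cdot,\cdot)$ satisfies $v'=L_fv$. Put $z:=\max\{e^{-\varepsilon t}\varphi-v,0\}$. Almost everywhere on the set where $z>0$,

$$
z'\le L_f(e^{-\varepsilon t}\varphi)-L_fv\le L_fz\le H^+z.
$$

Since $z\le\varphi$ and $z(0,\cdot)=0$, Theorem 3.1 gives $v\ge e^{-\varepsilon t}J^+$. This proves both statements about policies.

(b) By Lemma 3.2(c), $J^-$ and $J^+$ solve their respective equations. Let $\varphi$ be any solution of the OE.

We first show that $\varphi\le J^+$. Put $z:=\max\{\varphi-J^+,0\}$. For almost every $t$ with $z(t,x)>0$, and for every $a\in A(x)$,

$$
z'=H^-\varphi-H^+J^+\le L_a\varphi-L_aJ^+\le L_az.
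$$

Here $L_aJ^+$ is finite. The last inequality holds because $\varphi\le J^++z$ everywhere, with equality at $(t,x)$. Thus (3.8) holds with $H=H^-$. Theorem 3.1, with $U=\varphi$, gives $z=0$.

Next put $w:=\varphi-J^-$. Lemma 3.2(a) and the preceding step give $0\le w\le J^+$. If $f$ attains $H^-J^-$, then

$$
w'\le L_f\varphi-L_fJ^-=L_fw\le H^+w.
$$

Theorem 3.1, now with $H=H^+$ and $U=J^+$, gives $w=0$. The statements about $f$ follow from measurable selection and Lemma 3.2(a).

(c) Set all costs to zero and take $\delta=1$. This replaces $r$ by $q\le r$, so Assumption 3.1 still holds. The constant $1$ solves the OE, and $J^+\le1$. By (b), $\inf_\pi\mathbb P_x^\pi(T_\infty>T)=1$. The horizon $T$ is arbitrary. □

**Remark 4.1** With a single action, Assumption 3.1 gives a Widder theorem for jump processes: every $\varphi\in\mathcal U$ with $\varphi'=L\varphi$ satisfies

$$
\varphi(t,x)=\mathbb E_x[M_t\varphi(0,x_t)].
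$$

Indeed, the right side is at most $\varphi$ by (3.2), and it solves the same equation by (3.3). Theorem 3.1 applies to the difference. Thus the Feynman–Kac formula holds without an integrability hypothesis.

The next theorem identifies the transition rates for which this uniqueness holds across cost structures.

**Theorem 4.2** *Fix $T>0$, $\delta\ne0$, and action sets and jump rates as in Assumption 2.1. The following are equivalent.*

(i) *There is no escape function for the transition rates.*

(ii) *The OE has exactly one solution for all costs $(c,k,g)$ such that Assumption 2.1 holds, $J^+$ is finite, and $\delta c\ge-C(1+q)$ for some constant $C\geq0$.*

*If (i) fails, then one can take $c=g=0$ and choose $k$ so that Assumption 2.1 holds, $J^+\le1$, and the OE has a continuum of solutions with values in $[1/2,3/2]$.*

*Proof* For costs as in (ii), we have $1+r\le(1+C)(1+q)$. Multiplying an escape function by $1+C$ would therefore give an escape function for the transition rates. Hence (i) implies Assumption 3.1, and Theorem 4.1 gives (ii).

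Conversely, let $\theta$ be an escape function for the transition rates. Put $D:=\{\theta<\infty\}$ and take $c=g=0$, so that $r=q$.

*Step 1: choice of actions.* For $x\in D$, the set of actions satisfying (3.4) is relatively open in $A(x)$. To see this, suppose that $a$ satisfies (3.4). For some $\varepsilon>0$, the fixed set

$$
\Big\{y:\theta(y)<\theta(x)-\frac1{1+q(x,a)}-\varepsilon\Big\}
$$

has positive $\tilde q(\cdot|x,a)$-measure. Continuity of this measure and of $q(x,\cdot)$ gives (3.4) for nearby actions.

Let $f(x)$ be the first $f_i(x)$ satisfying (3.4), and let $f=f_1$ off $D$. This selector is Borel. For $x\in D$, put

$$
\Delta(x):=\frac1{1+q(x,f(x))},\qquad E_x:=\{y:\theta(y)<\theta(x)-\Delta(x)\},\qquad p(x):=\frac{\tilde q(E_x|x,f(x))}{q(x,f(x))}.
$$

Then $0<p(x)\le1$.

*Step 2: choice of jump costs.* Let $w(x,y):=p(x)\Delta(x)/2$ if $x\in D$ and $y\notin E_x$, and let $w(x,y):=1$ otherwise. Define $k$ by

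$$
e^{\delta k(x,a,y)}:=\frac{q(x,a)w(x,y)}{\int_Sw(x,u)\tilde q(du|x,a)},
$$

with $k=0$ if $q(x,a)=0$. Then $P(S|x,a)=q(x,a)$. Each $P(E|x,\cdot)$ is continuous where $q(x,\cdot)>0$. It is also continuous at the zeros of $q(x,\cdot)$, since it is bounded by that function. So Assumption 2.1 holds.

Since $L_a1=0$, Lemma 3.2(a) gives $J^+\le1$. Moreover, the $L_a$ are also the operators of an auxiliary model that has jump rates $P$ and no costs.

*Step 3: the auxiliary model explodes.* Use the stationary policy $f$ in that model. A jump from $x\in D$ lands in $E_x$ with probability at least $1-\Delta(x)/2\ge e^{-\Delta(x)}$.

Start from $x\in D$, and let $G_n$ be the event that $X_{i+1}\in E_{X_i}$ for all $i<n$. The preceding bound shows that $e^{-\theta(X_n)}I_{G_n}$ is a submartingale. Hence $\bigcap_nG_n$ has probability at least $e^{-\theta(x)}$.

On this event, $\sum_n\Delta(X_n)\le\theta(x)$, and so $\sum_n1/q(X_n,f(X_n))<\infty$. Given the jump chain, the holding times are independent exponential variables. When their means are summable, their sum is less than $T$ with positive probability. Thus the auxiliary process explodes before $T$ with positive probability.

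*Step 4: the solutions.* Let $v$ be the function $J^-$ of the auxiliary model, and put $\psi:=1-v$. Then $0\le\psi\le1$, and $\psi\not\equiv0$ by Step 3. Lemma 3.2(c) and $L_a1=0$ give

$$
\psi'=H^+\psi,\qquad\psi(0,\cdot)=0.
$$

For every $\varepsilon\in[0,1/2]$, the function $1+\varepsilon\psi$ solves (2.1) with the sign $+$, and $1-\varepsilon\psi$ solves it with the sign $-$. □

**Remark 4.2** The necessity statement allows the jump costs to vary. It is not a test for uniqueness with one fixed cost structure. Example 5.4 shows that non-uniqueness can also occur without jump costs.

Example 5.2 shows that Theorem 4.1(b) fails in general if $J^+$ is not finite. For linearly growing rates, comparability of the actions can replace that hypothesis.

**Theorem 4.3** *Let $\delta>0$. Suppose that Assumption 2.1 and (3.6) hold, and that*

$$
P(\cdot|x,a)\le CP(\cdot|x,b),\qquad \lambda(x,a)-\lambda(x,b)\le CV(x)\qquad\text{for all }a,b\in A(x).\tag{4.1}
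$$

*Then the OE has a solution if and only if $J^-$ is finite. In that case, $J^-$ is its only solution, and every Borel minimizer is optimal.*

*Proof* By Lemma 3.2, only uniqueness needs proof. Let $\varphi$ be a solution, and suppose that $\varphi=J^-$ on $[0,t_0]\times S$ for some $t_0<T$. Set

$$
\kappa:=2C,\qquad\gamma:=2C^2,\qquad h:=\min\Big\{\frac{\ln2}{\gamma C},\frac{T-t_0}\kappa\Big\},
$$

and define

$$
W(s,x):=e^{\gamma sV(x)}\varphi(t_0+\kappa s,x),\qquad 0\le s\le h.
$$

Let $b$ attain $H^-\varphi(t_0+\kappa s,x)$, and let $a\in A(x)$ be arbitrary. By (3.6) and (4.1),

$$
\kappa e^{\gamma sV(x)}\int_S\varphi(t_0+\kappa s,y)P(dy|x,b)\ge\frac\kappa Ce^{-\gamma sC}\int_SW(s,y)P(dy|x,a).
$$

The factor $(\kappa/C)e^{-\gamma sC}$ is at least $1$. Also,

$$
\kappa\lambda(x,b)-\lambda(x,a)\le(\kappa-1)CV(x)+CV(x)=\gamma V(x).
$$

Differentiating $W$ now gives $W'\ge L_aW$. Thus $W$ is an $H^+$-supersolution.

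By Lemma 3.2(a), the model with horizon $h$ and terminal cost $\delta^{-1}\ln\varphi(t_0,\cdot)$ has finite $J^+$. It satisfies Assumption 3.1 by Remark 3.1. Both $\varphi(t_0+\cdot,\cdot)$ and $J^-(t_0+\cdot,\cdot)$ solve its OE, so they agree by Theorem 4.1(b).

The largest initial interval on which $\varphi=J^-$ is closed, by continuity. We have shown that it cannot end before $T$. □

Condition (4.1) restricts only differences between actions. It permits a nonnegative holding cost of arbitrary growth.

Lemma 3.3 also gives a quantitative result.

**Theorem 4.4** *Suppose that Assumption 2.1 and (3.6) hold and that $J^+$ is finite. Let $N\geq1$, and suppose that $D:=\{V\le N\}$ is regular, as it is when it is finite. Put $\alpha:=\frac12e^{-2C^2T}$. Then, for either sign, for $t\le T$ and $V(x)\le\alpha N$,*

$$
0\le J^\pm(t,x)-J_D^\pm(t,x)\le2e^{-\alpha CN(T-t)}J^+(T,x).\tag{4.2}
$$

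*If a deterministic Markov policy $f$ satisfies $J_D(f,t,x)=J_D^\pm(t,x)$, then $|J(f,t,x)-J^\pm(t,x)|$ obeys the same upper bound.*

*Proof* Take $z:=J^\pm-J_D^\pm$ and $U:=J^+$. Then $0\le z\le U$. By Lemma 3.2, condition (3.8) holds on $D$ with $H=H^+$. Put $\beta:=\alpha CN$ and

$$
d(u):=\frac1{C^2}\ln\frac{\beta+CN}{\beta+CV(u)},\qquad u\in S.
$$

If $V(y)\le V(u)+C$, then, for every $a\in A(u)$,

$$
d(y)\ge d(u)-\frac1{\beta+CV(u)}\ge d(u)-\frac1{\beta+r(u,a)}.
$$

Suppose that $(u,\tau)$ is a violation with $\tau\le d(u)$. Since $\tau>0$, we have $u\in D$. Lemma 3.3 then gives another violation $(y,\tau')$ with

$$
\tau'\le d(y),\qquad\tau'\le\tau-\frac1{\beta+CN}.
$$

Repeating this step eventually makes the second coordinate negative, which is impossible. So there is no such violation.

If $V(x)\le\alpha N$, then $d(x)\ge2T$. Hence $(x,2T)$ is not a violation, and

$$
z(t,x)\le\frac{2T-t}Te^{-\beta(T-t)}J^+(T,x).
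$$

This proves (4.2).

For the sign $+$, the statement about $f$ follows from $J_D(f,\cdot,\cdot)\le J(f,\cdot,\cdot)\le J^+$. For the sign $-$, apply the same argument to $z:=J(f,\cdot,\cdot)-J_D(f,\cdot,\cdot)$, using Lemma 3.2(d), and note that $J_D^-\le J^-$. □

The geometric order cannot be improved in general. For a unit-rate Poisson process with $c=k=0$, $V(n)=n+1$ and $e^{\delta g(n)}=n!(2T)^{-n}$, the error at state $0$ is $e^{-t}\sum_{n\ge N}(t/2T)^n$ for integer $N$.

## 5 Examples

The first example applies the results. The other three show what can fail outside their hypotheses.

**Example 5.1** (Control of a population) Let $S=\mathbb Z_+$, $\delta=1$ and $k=g=0$. Each individual gives birth at rate $1$. Without treatment, each individual dies at rate $1$ and costs $1/2$ per unit time. With treatment, each dies at rate $4$ and costs $1$ per unit time. Conditions (3.6) and (4.1) hold with $V(n)=n+1$ and $C=5$.

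Substitution shows that $\varphi(t,n)=\psi(t)^n$ solves the OE if

$$
\psi'=\min\{(\psi-1)^2+\psi/2,\ (\psi-2)^2\},\qquad\psi(0)=1.
$$

This function $\psi$ exists for all $t\geq0$ and stays in $[1,2)$. By Theorem 4.3, $\psi(t)^n$ is the value function and the only nonnegative solution, for every horizon. It is optimal to treat when $\psi(t)>6/5$ and not to treat otherwise.

The policy that never treats leads to $\psi_0'=(\psi_0-1)^2+\psi_0/2$, whose solution from $\psi_0(0)=1$ blows up in finite time. Up to that time, its expected exponential cost is $\psi_0(t)^n$, by Remark 4.1. This cost is nondecreasing in the horizon, so it is infinite afterwards for $n\geq1$.

Assumption 3.1 of Guo and Zhang (2019) makes the cost of every policy finite, by their Lemma 3.1(d). For long horizons, therefore, no choice of Lyapunov function brings this model within their theorem.

**Example 5.2** (The finiteness of $J^+$ cannot be omitted) Let $\chi(t):=e^{-1/t}$ for $t>0$, and let $\chi(0):=0$. All derivatives of $\chi$ vanish at $0$. Put $G_n:=\max_{[0,T]}|\chi^{(n)}|$.

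The states are $n\in\mathbb Z_+$ together with absorbing states $\hat n$. At $n$, one action jumps to $n+1$ and the other jumps to $\hat n$, both at rate $1$. Let $\delta=1$, $c=k=0$, $g(n)=0$ and $g(\hat n)=\ln(1+G_n)$. The rates are bounded, so Assumption 3.1 holds. Clearly $J^-(t,n)=1$.

Set $z_n(t):=\int_0^t|\chi^{(n)}(s)|\,ds$. Then $z_n'\le\min\{z_{n+1},G_n\}$. Hence

$$
u(t,n):=1+e^{-t}z_n(t),\qquad u(t,\hat n):=1+G_n
$$

defines an $H^-$-subsolution with $u(0,\cdot)=e^g$. It lies below the $H^-$-supersolution that equals $1+G_n$ at both $n$ and $\hat n$.

The iterates $(B^-)^ju$ therefore increase to a solution $\varphi$ of the OE. For $t>0$, it satisfies $\varphi(t,0)>1=J^-(t,0)$.

**Example 5.3** (Positivity and time homogeneity are needed) For the unit-rate Poisson process, the function $e^{-t}\chi^{(n)}(t)$ solves the backward equation with zero initial data. This is Tychonoff's construction. It shows that uniqueness fails among signed solutions, and hence for the risk-neutral equation without a side condition.

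Now let the jump $n\to n+1$ have rate $1$ when the remaining time lies in $I_n:=(2^{-n-1}T,2^{-n}T)$, and rate $0$ otherwise. Write $|\cdot|$ for length. Define $b_0:=1$ and $b_{n+1}:=b_n/(1-e^{-|I_{n+1}|})$, and put

$$
z(t,n):=b_n\big(1-e^{-|I_n\cap[0,t]|}\big).
$$

For $t\in I_n$ we have $z(t,n+1)=b_n$, so $z'(t,n)=z(t,n+1)-z(t,n)$. Outside $I_n$, the derivative is zero almost everywhere. Thus $1$ and $1+z$ are distinct positive solutions for zero costs, although all rates are at most $1$.

**Example 5.4** (The cash-flow model) Example 5.1 of Guo and Zhang (2019) has $S=\mathbb R$, Gaussian jumps, holding rates $O(1+x^2)$ and costs of at most logarithmic growth. We construct an instance with one action and bounded running cost that has infinitely many positive solutions. The mechanism, an explosive Doob transform, is a known source of strict local martingales; see Goodman (2026) for Markov chains.

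Let $E:=\{x:\sin(x^3)>0\}$. The holding rate is $q(x):=(1+x^2)I_E(x)$, and a jump from $x$ has law $N(x,1)$. Take $\delta>0$ and $k=g=0$. Put $\gamma:=\sqrt{2\ln2}$, and let $p(x)$ be the probability of $E$ under $N(x+\gamma,1)$.

The function $I_E-1/2$ is odd almost everywhere. On the positive half-line it alternates in sign on intervals of decreasing length $O(x^{-2})$. It therefore has a primitive that is $O((1+x^2)^{-1})$ on $\mathbb R$. Integration by parts gives

$$
p(x)=\tfrac12+O((1+x^2)^{-1}).
$$

Thus $c:=\delta^{-1}q(1-2p)$ is bounded, and the hypotheses of the cited example hold.

The function $h(x):=e^{\gamma x}I_E(x)$ satisfies $Lh=0$. Its Doob transform is a process on $E$ with holding rate $2p(x)q(x)$. Its jump law is $N(x+\gamma,1)$ conditioned on $E$.

Since $\inf p>0$, the increments of the transformed jump chain have uniformly bounded conditional variances. Another integration by parts shows that their conditional means tend to $\gamma$ as $x\to\infty$. Choose $x_*>0$ beyond which these means exceed $\gamma/2$.

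Apply the Hájek–Rényi–Chow inequality to the martingale part of the chain. From a sufficiently large initial state, with positive probability, $X_n\ge x_*+\gamma n/4$ for all $n$. On this event the mean holding times are summable. Hence the probability $\psi(t,x)$ that the transformed process explodes by time $t$ is not identically zero on $[0,T]\times E$.

Let $z:=h\psi$ on $E$ and $z:=0$ elsewhere. The backward equation for $\psi$ gives $z'=Lz$ and $z(0,\cdot)=0$. Therefore $J^-+\varepsilon z$ solves the OE for every $\varepsilon\ge0$. The growth restriction in the uniqueness theorem of Guo and Zhang (2019) is thus essential for this model.
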